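# WHAT AN AUCTION ALGORITHM FOR SHORTEST PATHS GAINS BY RELAXING DUAL FEASIBILITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The modified auction algorithm of Cerulli, De Leone and Piacente lets the prices violate dual feasibility along the candidate path. We determine how many iterations this freedom can save, for one origin and one destination, positive cycle lengths and no graph reduction. On every instance with $n$ nodes, the least number of iterations is given, within a factor $O(n^3)$, by an explicit parameter. With feasible prices the parameter is defined by cycles. With relaxed prices it is defined by *forks*, which are pairs of competing infinite walks. The modified algorithm is always within a factor $O(n^32^n)$ of the relaxed optimum, whereas the standard algorithm can be arbitrarily far from it. Nevertheless, the modified algorithm can need $\Omega(2^n/n)$ times as many iterations as the standard one.

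## 1. Introduction

In this paper we ask what is gained by relaxing dual feasibility in an auction algorithm for shortest paths, and whether raising prices to the second minimum collects that gain.

The standard auction algorithm is due to Bertsekas [2]. It keeps a candidate path and dual feasible prices, and it changes only the price of the last node of the path. Bertsekas proved a pseudopolynomial bound for integer data and observed that one short cycle can cause very many iterations. Polynomial variants were obtained by reducing or collapsing the graph [10, 5, 8], and by scaling a tolerance $\epsilon$ in the optimality conditions [3].

Cerulli, De Leone and Piacente [7] allowed the arcs of the candidate path to have negative reduced costs, so that a price can be raised to the second minimum. They proved termination for integer data and reported substantial savings in experiments. We know of no earlier result that identifies the instances on which the relaxation helps, or that decides whether the larger raises can do harm.

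We attach two numbers $\alpha\ge\beta\ge0$ to an instance with $n$ nodes. Under the assumptions of Section 2, and for methods that raise only the price of the terminal node and leave the graph unchanged, we prove the following.

- With feasible prices, the least possible number of iterations lies between $\alpha$ and $2n^3(\alpha+1)$. With the relaxation of [7], it lies between $\beta$ and $2n^3(\beta+1)$. A new Synchronized Auction Algorithm achieves these upper bounds.
- The standard and modified algorithms need at most $3n^32^n(\alpha+2)$ and $3n^32^n(\beta+2)$ iterations, respectively. This yields a characterization of the graphs on which their iteration counts are bounded over all positive lengths.
- On acyclic graphs the modification never increases the number of iterations, provided ties are broken compatibly. With one additional arc, it can increase the number from $3n+5$ to more than $2^{n-4}$.

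As an application we consider undirected graphs with independent uniform lengths. Apart from trivial cases, every dual feasible method of this kind has an infinite expected number of iterations, while the modified algorithm has a polynomial one.

Our lower bounds do not apply to the polynomial variants cited above. Nor do our results model the timings in [7], where the standard algorithm was run with graph reduction.

Section 2 defines the algorithms and the two parameters. Section 3 estimates the shortest possible runs, and Section 4 the runs of the standard and modified algorithms. Section 5 compares these two algorithms directly.

## 2. The Auction Algorithms

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a directed graph with $n$ nodes and $m$ arcs, without loops or parallel arcs. The arc lengths $c_{ij}$ are real, the origin is $s$ and the destination is $t\ne s$. We assume the following throughout.

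**Assumption 1.** The length of every cycle is positive.

**Assumption 2.** At least one arc leaves each node other than $t$, and at least two arcs leave $s$.

**Assumption 3.** Every node can be reached from $s$.

Given prices $\pi$, the reduced cost of an arc is $r_{ij}=c_{ij}-\pi_i+\pi_j$. An instance includes initial prices with $r\ge0$.

A *run* starts with the candidate path $P=(s)$. Each *iteration* raises the price of the terminal node of $P$ by a nonnegative amount. It then extends $P$ by an arc to a node outside $P$, contracts $P$ by deleting its last arc, or leaves $P$ unchanged. The run stops when $t$ becomes terminal. We call the run *relaxed* if, after every iteration,

$$r_{ij}\ge0\quad\text{for }(i,j)\notin P,\tag{1a}$$

$$r_{ij}\le0\quad\text{for }(i,j)\in P.\tag{1b}$$

These are the conditions of [7, Lemma 3.1]. A relaxed run is *feasible* if equality always holds in (1b).

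Let $i$ be the terminal node. Let $\rho_1\le\rho_2$ be the two smallest reduced costs of arcs leaving $i$, with $\rho_2=\infty$ if there is only one such arc. Let $b$ be the negative of the reduced cost of the last arc of $P$, with $b=\infty$ if $i=s$.

**Standard Auction Algorithm [2].** If $\rho_1=0$, extend along an arc attaining $\rho_1$. Otherwise raise $\pi_i$ by $\rho_1$ and, unless $i=s$, contract.

**Modified Auction Algorithm [7].** If $\rho_1\le b$, raise $\pi_i$ by $\min\{\rho_2,b\}$ and extend along an arc that attained $\rho_1$. Otherwise raise $\pi_i$ by $\rho_1$ and contract.

Both rules preserve (1), and the first gives a feasible run. Neither can close a cycle, since all arcs of that cycle would have nonpositive reduced cost. We write $N_{\rm std}$ and $N_{\rm mod}$ for their numbers of iterations. Ties are broken arbitrarily unless we say otherwise.

For the analysis, let $d(v)$ be the distance from $s$ to $v$. Define the *label* of a node and the *slack* of an arc by

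$$f_v=d(v)+\pi_v,\qquad \delta_{ij}=d(i)+c_{ij}-d(j)\ge0.$$

Then $r_{ij}=\delta_{ij}+f_j-f_i$. We call $\delta_{ij}+f_j$ the *offer* of the arc $(i,j)$. Arcs of zero slack, and paths made of them, are *tight*. Every node is reached from $s$ by a tight path, and no cycle is tight.

Let $a_v$ be the initial label of $v$, and put $D=a_t$. Initial labels are nondecreasing along tight arcs. With zero initial prices, $a_v=d(v)$.

**Lemma 2.1.** *At all times in a relaxed run, $P$ is tight, the labels are nonincreasing along $P$, and the terminal node has the smallest label in the graph.*

**Proof** The second assertion follows from (1b).

Suppose that an extension adds an arc $(i,j)$ with $\delta_{ij}>0$. Take a tight path from $s$ to $j$, and let $w$ be its last node on the old candidate path. Its arcs after $w$ satisfy (1a). After the iteration we therefore have $f_w\le f_j<f_i\le f_w$, a contradiction.

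Finally, let $v\notin P$, and let $w$ be the last node of a tight path from $s$ to $v$ that lies on $P$. Then $f_v\ge f_w$, and $f_w$ is at least the terminal label. □

The *level* of an iteration is the label of the terminal node at its start. By Lemma 2.1, levels are nondecreasing and lie in $[a_s,D]$. When the run stops, all labels are at least $D$.

**Definition.** Let $K$ be a subgraph containing $s$. A *fork* in $K$ consists of a simple path $Q$ from $s$ to a node $u$, called the *stem*, and two infinite walks starting at $u$. The walks must have different first arcs and must avoid all nodes of $Q$ other than $u$. They may meet each other or return to $u$, and $u=s$ is allowed.

For $a_s\le T<D$ and $\eta>0$, let $\mathcal G(T,\eta)$ consist of the nodes with $a_v\le T$ and the arcs between them of slack at most $\eta$. This subgraph contains every tight path from $s$ to any of its nodes, and it does not contain $t$. Define

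$$\alpha=\sup\Big\{\frac{D-T}{\eta}:\ \mathcal G(T,\eta)\text{ has a cycle}\Big\},\qquad
\beta=\sup\Big\{\frac{D-T}{\eta}:\ \mathcal G(T,\eta)\text{ has a fork}\Big\},$$

where $\sup\emptyset=0$. A fork contains a cycle, and a cycle contains an arc of positive slack. Hence $\beta\le\alpha<\infty$.

**Remark 1.** Take three nodes $s,v,t$, arcs of lengths $c_{sv}=c_{vs}=1$ and $c_{st}=L>1$, and zero prices. Then $\alpha=(L-1)/2$ and $\beta=0$. The modified algorithm stops after three iterations.

## 3. The Shortest Runs

We first show that $\alpha$ and $\beta$ are lower bounds. We then describe the graphs without forks and use their structure to construct short runs.

**Lemma 3.1.** *A feasible run has at least $\alpha$ iterations, and a relaxed run has at least $\beta$ iterations.*

**Proof** Suppose that $\mathcal G(T,\eta)$ has a cycle or a fork, respectively. We find a set $H$ of its nodes such that $F=\max_{v\in H}f_v$ grows by at most $\eta$ per iteration. This suffices, since $F\le T$ at the start and $F\ge D$ at the end.

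For a feasible run, let $H$ be the node set of a cycle. After an iteration at $i\in H$ we have $f_i\le\eta+f_j$, where $j$ follows $i$ on the cycle.

For a relaxed run, choose a fork in $\mathcal G(T,\eta)$ whose stem $Q$ has the fewest arcs. Let $H$ be the set of nodes on its two walks.

We claim that every tight path $R$ from $s$ to a node $v\in H$ contains $u$. Otherwise $v\notin Q$, so $Q$ and $R$ first separate at a node $u'$ preceding $u$. From $u'$, follow $Q$ and then one of the two walks. Also from $u'$, follow $R$ and then the remainder of a walk through $v$. These two infinite walks have different first arcs and avoid the nodes preceding $u'$. They give a fork with a shorter stem, which proves the claim.

Now consider an iteration at $i\in H\setminus\{u\}$. By the claim, $u$ precedes $i$ in $P$. If $i$ remains in $P$, then $f_i\le f_u$ afterwards. If $i$ leaves $P$, then (1a) gives $f_i\le\eta+f_j$ for a successor $j$ of $i$ on one of the walks.

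After an iteration at $u$, at least one of the two first arcs $(u,j)$ is outside $P$, so $f_u\le\eta+f_j$. In every case $F$ grows by at most $\eta$. □

**Lemma 3.2.** *Let $K$ have no fork, and let all its nodes be reachable from $s$ in $K$. Then $K$ has a simple path $(u_0=s,\dots,u_h)$, called the spine, and a numbering $p$ of its nodes by $1,2,\dots$ such that:*

1. *$p(u_0)<\dots<p(u_h)$, and $u_h$ has the largest number;*
2. *every arc $(i,j)$ of $K$ outside the spine has $p(j)<p(i)$;*
3. *every simple path from $s$ in $K$ consists of $u_0,\dots,u_k$ for some $k$, followed by nodes outside the spine whose numbers are decreasing and smaller than $p(u_k)$.*

*If $K$ is acyclic, we may take $h=0$.*

**Proof** Given $u_0,\dots,u_k$, let $K_k=K-\{u_0,\dots,u_{k-1}\}$. Since there is no fork, at most one arc leaving $u_k$ begins an infinite walk in $K_k$. If there is such an arc, call its head $u_{k+1}$. Otherwise set $h=k$.

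Let $R_k$ be the set of nodes reached from $u_k$ by nonempty walks in $K_k$ whose first arc is not on the spine. No node of $R_k$ begins an infinite walk in $K_k$. In particular, $R_k$ induces an acyclic graph.

If $k<h$, each of $u_k,\dots,u_h$ does begin an infinite walk in $K_k$. Also $u_h\notin R_h$, since otherwise $u_h$ would lie on a cycle of $K_h$. Thus no $R_k$ meets the spine.

Every arc outside the spine with its tail in $R_k\cup\{u_k\}$ has its head in $R_k\cup\{u_0,\dots,u_{k-1}\}$. Hence the spine and the sets $R_k$ cover $K$. For $k=0,\dots,h$, list the nodes of $R_k$ not yet listed, in reverse topological order, and then list $u_k$. This numbering satisfies 1 and 2.

A simple path that leaves the spine at $u_k$ moves to a number below $p(u_k)$. It has already used all spine nodes with such numbers, so 3 follows from 2. □

**Remark 2.** This construction also tests for a fork in polynomial time. If at some stage two arcs begin infinite walks, a fork has been found. Conversely, the stem of any fork must follow the path being constructed until this happens.

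The next algorithm raises a whole set of prices by a common amount. Such raises are familiar from primal-dual methods, and Bertsekas [4] uses them against price wars in the assignment problem. Lemma 3.2 allows us to carry them out one terminal node at a time while preserving (1).

**Synchronized Auction Algorithm**

**Step 1:** Starting from $P=(s)$, perform a depth-first search along arcs of zero reduced cost, by extensions and contractions without price changes. Stop if $t$ is reached. Otherwise let $V$ be the set of nodes reached.

**Step 2:** Let $\theta_1$ be the least reduced cost of an arc from $V$ to its complement. Let $\theta_2$ be the least $\eta$ for which the arcs within $V$ of reduced cost at most $\eta$ contain a fork, or $\infty$ if there is no such $\eta$. Set $\theta=\min\{\theta_1,\theta_2\}$. Apply Lemma 3.2 to the graph $K$ on $V$ formed by the arcs of reduced cost less than $\theta$.

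**Step 3:** Treat the nodes $v\in V$ in increasing order of their numbers.

- If $v$ is outside the spine, extend $P$ to $v$ along the search tree. Raise $\pi_v$ by $\theta$ and contract in the same iteration. Then contract back to the path held before $v$ was treated.
- If $v=u_k$ with $k<h$, raise $\pi_v$ by $\theta$ and extend to $u_{k+1}$ in the same iteration.
- If $v=u_h$, raise $\pi_v$ by $\theta$, contract back to $s$, and go to Step 1.

The *feasible version* is obtained by writing "cycle" for "fork" in Step 2. Both versions inspect only arcs leaving nodes that have already been terminal. We call one pass through Steps 1–3 a *round*.

**Lemma 3.3.** *A round is well defined, preserves (1), and has at most $2n^2$ iterations. In the feasible version it also preserves dual feasibility.*

**Proof** At the start $P=(s)$, so $r\ge0$. Step 1 uses only arcs of zero reduced cost and preserves feasibility. These arcs form no cycle and none leaves $V$, so $\theta>0$. Also $\theta$ is finite, because $t\notin V$ is reachable. Thus $K$ contains the search tree, and Lemma 3.2 applies. By part 3 of that lemma, the spine belongs to the search tree.

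When the treatment of $v$ begins, $P$ is the spine up to its first unraised node $u_k$. Suppose that $v$ is outside the spine. By part 3, the tree path to $v$ begins with $P$, and all its nodes from $u_k$ on have numbers at least $p(v)$. They are therefore unraised.

After each iteration, then, $P$ is a tree path in which all raised nodes precede all unraised nodes. This gives (1b).

An arc can have negative reduced cost only if it belongs to $K$ and leads from a raised node to an unraised one. By part 2, it is then the spine arc entering the first unraised spine node. That arc is in $P$, so (1a) holds. In the feasible version the spine has no arcs, and no reduced cost becomes negative.

The search takes at most $2n$ iterations. So does the treatment of each of the at most $n-1$ nodes of $V$. □

**Theorem 3.4.** *Under Assumptions 1–3, the least number of iterations of a feasible run lies between $\alpha$ and $2n^3(\alpha+1)$. The least number for a relaxed run lies between $\beta$ and $2n^3(\beta+1)$. The two versions of the Synchronized Auction Algorithm satisfy these upper bounds.*

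**Proof** The lower bounds are Lemma 3.1.

We claim that each round starts in the following state, for some $\lambda\le D$: the nodes with $a_v\le\lambda$ have label $\lambda$, and all other nodes have their initial labels. This holds at first with $\lambda=a_s$.

In such a state, the nodes reachable along arcs of zero reduced cost are exactly those with $a_v\le\lambda$. If $\lambda=D$, the search finds $t$. Otherwise let $T<U$ be the consecutive distinct initial labels with $T\le\lambda<U$. Within $V$, reduced costs equal slacks. Moreover $\theta_1=U-\lambda$, because a tight path to a node with initial label $U$ leaves $V$ by entering a node with that initial label. The round thus replaces $\lambda$ by $\min\{U,\lambda+\theta_2\}$, and the claim follows.

While $\lambda\in[T,U)$, the set $V$ and the number $\theta_2$ do not change. If $\theta_2$ is finite, then $\mathcal G(T,\theta_2)$ has a fork, so $(U-T)/\theta_2\le\beta$. Hence at most $\beta+1$ rounds start in $[T,U)$.

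There are at most $n-1$ such intervals, and the final search takes at most $2n$ iterations. Lemma 3.3 now gives the bound. For the feasible version, replace forks by cycles and $\beta$ by $\alpha$. □

## 4. Complexity of the Standard and Modified Algorithms

We now show that the second-minimum rule is governed by $\beta$, although it never looks for forks. We begin by reducing the problem to counting levels.

**Lemma 4.1.** *If a run of the standard or modified algorithm has $L$ distinct levels, it has at most $3nL$ iterations.*

**Proof** An iteration other than an extension strictly raises the terminal label. There is thus at most one such iteration for each node and level. The number of extensions exceeds the number of contractions by less than $n$. □

**Lemma 4.2.** *Let $a_s\le T<U\le D$ and $V=\{v:a_v<U\}$. Let $K$ be a subgraph on $V$ containing all tight arcs within $V$, and let $q$ be the number of nodes that are tails of nontight arcs of $K$. For $i\in V$, let $\eta_i$ be the least slack of an arc $(i,j)\notin K$ with $j\in V$, or $\infty$ if there is none.*

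*If $K$ has no fork, the modified algorithm has at most*

$$2^q\Big(n+\sum_{i\in V}\frac{U-T}{\eta_i}\Big)\tag{2}$$

*distinct levels in $[T,U)$. If $K$ is acyclic, the same holds for the standard algorithm.*

**Proof** Take a spine and a numbering $p$ from Lemma 3.2. Consider only the iterations with level in $[T,U)$. They are consecutive, and at the start of each one $P$ lies in $K$ by Lemma 2.1.

The modified algorithm gives the terminal node $i$ either the label of its predecessor or the offer of an arc $(i,j)$. In an extension, this arc can be chosen different from the arc added to $P$. Fix one such description for each iteration.

We attach a *rank* to every label. At the start of the first iteration considered, all ranks are zero. The rank of a new label of $i$ is

- the rank of the predecessor's label, if that label is copied;
- zero, if the offer of an arc outside $K$ is taken;
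- the rank of $f_j$, if the offer of a tight arc $(i,j)$ of $K$ is taken;
- $p(i)$, if the offer of a nontight arc of $K$ is taken.

Call a node of $V$ *settled* if it lies outside both the spine and $P$, or if it is the tail of a spine arc that belongs to $P$. We need two facts.

*(a) If $i$ is terminal and $(i,j)$ is an arc of $K$ outside the spine, then $j$ is settled and $p(j)<p(i)$.*

Let $u_k$ be the last spine node of $P$. By Lemma 3.2, $p(j)<p(i)\le p(u_k)$, and all nodes of $P$ from $u_k$ on have numbers at least $p(i)$. So $j$ is one of $u_0,\dots,u_{k-1}$, or it lies outside both the spine and $P$.

*(b) The label of a settled node $v$ has rank at most $p(v)$.*

We use induction on the iterations. A node becomes settled only in an iteration at that node, and its label is fixed while it remains settled. A node outside the spine becomes settled by a contraction, in which it takes an offer. The bound then follows from (a) and the rank rules. A spine node becomes settled by an extension along its spine arc. It takes either the offer of another arc, which is handled in the same way, or the label of the preceding spine node. That node is settled and has a smaller number. This proves (b).

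Let $Z_l$ be the set of values below $U$ that occur as labels of rank at most $l$.

An arc whose head is outside $V$ offers at least $U$. Taking the offer of any other arc $(i,j)\notin K$ raises $f_i$ by at least $\eta_i$, because $f_j\ge f_i$ by Lemma 2.1. Since $f_i\ge T$, we obtain

$$|Z_0|\le n+\sum_{i\in V}(U-T)/\eta_i.$$

Now let $p(i)=l$. A value in $Z_l\setminus Z_{l-1}$ originates at $i$ as $\delta_{ij}+y$, where $(i,j)$ is a nontight arc of $K$ and $y=f_j$. The spine is tight, since it is the only simple path from $s$ to $u_h$ in $K$. Hence (a) and (b) apply and give $y\in Z_{l-1}$.

Afterwards $f_i>y$, so all labels exceed $y$ whenever $i$ is terminal again. Each $y$ is therefore used in this way at most once by $i$, and $|Z_l|\le2|Z_{l-1}|$. If no nontight arc of $K$ leaves $i$, then $Z_l=Z_{l-1}$. Every level in $[T,U)$ lies in $Z_{|V|}$, which proves (2).

For the standard algorithm and acyclic $K$, the spine is $(s)$. Extensions change no label, and every other iteration takes an offer. The same argument applies. □

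**Theorem 4.3.** *Under Assumptions 1–3, for real data and arbitrary tie breaking,*

$$\alpha\le N_{\rm std}\le3n^32^n(\alpha+2),\qquad \beta\le N_{\rm mod}\le3n^32^n(\beta+2).$$

*In particular, $N_{\rm mod}$ is at most $9n^32^n$ times the number of iterations of any relaxed run on the same instance.*

**Proof** Let $T<U\le D$ be consecutive distinct initial labels, and put $\eta=(D-T)/(\beta+1)$. Then $K=\mathcal G(T,\eta)$ has no fork. By Lemma 4.2, the modified algorithm has at most $2^nn(\beta+2)$ levels in $[T,U)$.

There are at most $n-1$ such intervals, and the only other possible level is $D$. Lemma 4.1 gives the upper bound. The standard algorithm is treated in the same way with $\alpha$.

The remaining assertions follow from Lemma 3.1, since every run also has at least one iteration. □

**Corollary 4.4.** *Fix $\mathcal G$, take zero initial prices, and let the lengths range over all positive values. Then $N_{\rm std}$ is bounded if and only if no cycle is reachable from $s$ in $\mathcal G-t$. Likewise, $N_{\rm mod}$ is bounded if and only if $\mathcal G-t$ has no fork.*

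**Proof** If there is no such cycle, then $\alpha=0$ for all lengths. If there is no such fork, then $\beta=0$.

Conversely, give length $L>n$ to the arcs entering $t$ and length 1 to all others. The reachable cycle, or the fork, lies in $\mathcal G(n,n)$, and $D\ge L$. The corresponding parameter is at least $(L-n)/n$. □

## 5. Comparison of the Two Algorithms

We compare the algorithms on acyclic graphs, in the worst case, and for random lengths.

**Proposition 5.1.** *Let $\mathcal G$ be acyclic. For every run of the modified algorithm, ties in the standard algorithm can be broken so that $N_{\rm mod}\le N_{\rm std}\le2nN_{\rm mod}$.*

**Proof** We let the standard algorithm follow the modified one. After each matched iteration, the two will have the same path $P$ and the same labels outside $P$. The standard labels on $P$ will share a value $\lambda$ that is at most the modified terminal label.

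By acyclicity, all arcs leaving the terminal node lead outside $P$. Both algorithms therefore see the same offers. Let $y\ge\lambda$ be the smallest.

If the modified algorithm contracts, then $y>\lambda$, and the standard algorithm makes the same contraction. If the modified algorithm extends and $y=\lambda$, the standard algorithm can make the same extension.

Suppose that the modified algorithm extends and $y>\lambda$, and let $P$ have $k$ arcs. By Lemma 2.1, the new terminal label is $y$, and all labels outside $P$ are at least $y$. The standard algorithm now contracts $k$ times and then raises the price of $s$. Each node of $P$ receives the label $y$ in turn: one of its arcs offers $y$, and by acyclicity none offers less. The standard algorithm can then retrace $P$ and make the required extension. This takes $2k+2\le2n$ iterations and restores the correspondence with $\lambda=y$. □

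One additional arc destroys this conclusion. In the next example, an early large raise leaves a certain price lower at a later moment, and the difference starts a binary counter. The geometric lengths in the counter are in the spirit of Martelli's examples for heuristic search [9].

**Theorem 5.2.** *For every $n\ge6$ there is an instance with $n$ nodes, positive integer lengths and zero initial prices on which, regardless of tie breaking,*

$$N_{\rm std}=3n+5,\qquad N_{\rm mod}=2^{n-4}+2n-1.$$

*Its graph becomes acyclic when one arc is deleted. Consequently, the supremum of $N_{\rm mod}/N_{\rm std}$ over instances with $n$ nodes is $2^{n\pm O(\log n)}$.*

**Proof** Let $k=n-5$ and $M=(k+1)2^k$. The nodes are $s,t,v,w,x_0,\dots,x_k$, and the arcs are as follows.

| Arc | Length | Slack |
|---|---|---|
| $(s,v)$ | $M$ | $0$ |
| $(s,w)$ | $3M$ | $0$ |
| $(s,x_i)$, $0\le i\le k$ | $6M+i$ | $0$ |
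| $(s,t)$ | $14M$ | $0$ |
| $(v,s)$ | $3M$ | $4M$ |
| $(w,t)$ | $12M$ | $M$ |
| $(x_0,v)$ | $M$ | $6M$ |
| $(x_i,x_j)$, $0\le j<i\le k$ | $2^{-i}M-(i-j)$ | $2^{-i}M$ |

Every cycle uses $(v,s)$. Only the arcs leaving $s$ are tight. Both algorithms therefore repeatedly *visit* the node other than $s$ with the smallest label. Unless that node is $t$, they give it its smallest offer and return to $s$.

During a visit, the standard algorithm has $f_s$ equal to the smallest label outside $s$. The modified algorithm has $f_s$ equal to the second smallest. The two runs begin as follows, where $x_i$ stands for $x_1,\dots,x_k$ in this order.

| Standard: node, change of label | Modified: node, change of label |
|---|---|
| $v$: $M\to5M$ | $v$: $M\to7M$ |
| $w$: $3M\to15M$ | $w$: $3M\to15M$ |
| $v$: $5M\to9M$ | |
| $x_0$: $6M\to15M$ | $x_0$: $6M\to13M$ |
| $x_i$: $6M+i\to(15+2^{-i})M$ | $x_i$: $6M+i\to(13+2^{-i})M$ |
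| $v$: $9M\to13M$ | $v$: $7M\to17M$ |
| $v$: $13M\to17M$ | $x_0$: $13M\to23M$ |

The standard algorithm next reaches $t$. It makes $k+6$ visits of three iterations each and two final iterations, for a total of $3n+5$.

For the rest of the modified run, write $f_{x_i}=(13+y_i)M$. We claim that there is one visit at label $(13+\tau)M$ for each multiple $\tau$ of $2^{-k}$ in $[0,1)$. We also claim that after this visit $y_0>1$, and for $i\ge1$ the number $y_i$ is the least odd multiple of $2^{-i}$ in $(\tau,1)$. If there is no such multiple, then $y_i>1$.

The table proves this for $\tau=0$. Suppose it holds for $\tau$, and that $\tau'=\tau+2^{-k}<1$. Then $\tau'$ is an odd multiple of $2^{-i}$ for exactly one $i$, and $x_i$ is visited next. If $\tau'+2^{-i}<1$, this number equals $\min_{j<i}y_j$, so $y_i$ becomes $\tau'+2^{1-i}$. Otherwise all $y_j$ with $j<i$ exceed 1, and so does the new $y_i$. This proves the claims.

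After these visits $t$ has the smallest label outside $s$. The run has $k+4+2^k$ visits of two iterations each and one final iteration, which gives the stated total. The upper bound on the ratio comes from Theorem 4.3. □

Finally we consider random lengths. Partition the arcs into *links*. A link is either a single arc or a *two-way link*, that is, a pair of opposite arcs sharing one length. The link lengths are independent, with densities on $[0,1]$ bounded by $\phi\ge1$, and the initial prices are zero. This model, and the device of exposing a length last, come from smoothed analysis [1, 6].

Almost surely the tight arcs form a spanning tree. Let $S$ be the sum of $1/\delta_e$ over all nontight arcs $e$ except one of smallest slack.

**Lemma 5.3.** $\mathbb E\,S\le m\phi\,(4+\tfrac32\ln m)$.

**Proof** Call an arc *small* if its slack lies in $(0,x]$, and let $\nu(x)$ be the number of small arcs. A small arc is of one of two kinds.

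- The opposite arc of its link is tight. Then the link has length at most $x/2$.
- Its link contains no tight arc. Then deleting the link changes no distance, so its length lies in an interval of width $x$ determined by the other lengths.

Hence $\mathbb E\,\nu(x)\le\frac32m\phi x$.

For two arcs on different links, fix their kinds and delete the links of the second kind simultaneously. Summing over the kinds shows that both arcs are small with probability at most $(\frac32\phi x)^2$.

Suppose instead that both arcs of a link $\{i,j\}$ are small, with $d(i)\le d(j)$. Then $c_{ij}\le x$, $d(j)-d(i)\le x$ and $j\ne s$. Let $(l,j)$ be the tree arc entering $j$. The tree paths to $i$ and $l$ use neither the link $\{i,j\}$ nor the link of $(l,j)$. Thus $c_{lj}$ lies in an interval of width $x$ determined by the remaining links. For each choice of $(i,j)$ and $(l,j)$, this event has probability at most $(\phi x)^2$.

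Together these estimates give $\mathbb E\binom{\nu(x)}2\le3(m\phi x)^2$. Now

$$S=\int_0^\infty\max\{\nu(x)-1,0\}\,\frac{dx}{x^2}.$$

Bound the maximum by $\binom{\nu(x)}2$ for $x\le1/(m\phi)$, by $\nu(x)$ for $1/(m\phi)<x\le1/\phi$, and by $m$ for larger $x$. Integrating the expectations proves the lemma. □

**Theorem 5.4.** *In this random model the following hold.*

1. *$\mathbb E\,N_{\rm mod}=O(n^2m\phi\log m)$.*
2. *Suppose that the lengths are uniform on $[0,1]$ and that some two-way link of $\mathcal G-t$ is reachable from $s$ in $\mathcal G-t$. Then the shortest feasible run has infinite expected length. In particular, $\mathbb E\,N_{\rm std}=\infty$.*
3. *For $k\ge2$, $k-1\le\mu\le\binom k2$ and $\phi\ge1$, there is an undirected graph with $n=\Theta(k)$ and $m=\Theta(\mu)$, and a choice of densities, for which the shortest relaxed run has expected length $\Omega(n^2m\phi)$.*

**Proof** 1. The walks of a fork use more arcs than nodes, since each of their nodes has an outgoing arc and $u$ has two. A tree with one additional arc therefore has no fork.

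Apply Lemma 4.2 with $T=0$ and $U=D<n$. Let $K$ consist of the tight arcs and the arc omitted from $S$, restricted to $V$. Then $q\le1$, and Lemma 4.1 gives $N_{\rm mod}\le3n(1+2n+2nS)$. Now use Lemma 5.3.

2. Fix a simple path in $\mathcal G-t$ from $s$ to the link, meeting the link only at its last node. With positive probability this path has length at most $1/4$, and all arcs entering $t$ have length at least $3/4$. This event is independent of the length $c$ of the link.

If it occurs and $c\le1/4$, then $D\ge3/4$, and the link is a cycle in $\mathcal G(1/2,2c)$. Hence $\alpha\ge1/(8c)$. Thus $\mathbb E\,\alpha=\infty$, and Lemma 3.1 applies.

3. Attach to $s$ three paths with $k$, $k$ and $8k$ links, with lengths uniform on $[0,1]$. The third path ends at $t$. Each of the other two ends at a node of its own connected *cluster*, which has $k$ nodes and $\mu$ links with lengths uniform on $[0,1/\phi]$.

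With probability at least $1/8$, we have $D\ge4k$ and each cluster has a link of length at most $1/(\mu\phi)$. Assume this, and put $\eta=2/(\mu\phi)$. Form a fork at $s$ whose two walks follow tight paths to the nearer ends of these links and then alternate on them.

Let $F$ be the largest label on the fork. It must grow from at most $2k$ to at least $4k$. As in Lemma 3.1, it can grow only in iterations at the four ends of the two links, because all other arcs of the fork are tight.

Call a maximal sequence of iterations at nodes other than $s$ an *excursion*, and let $F_0$ be the value of $F$ at its start. If an end $i$ of one of the two links is terminal during the excursion, then $f_i\le f_s\le F_0$. The other end $j$ satisfies $f_j\le F_0+\eta$, either because it is in $P$ or by (1a). After the iteration, either $i\in P$ and $f_i\le f_s$, or $f_i\le f_j+\eta$.

An excursion therefore increases $F$ by at most $2\eta$. At least $k/\eta$ excursions must reach a cluster, and each of them has at least $k$ iterations. The run has at least $k^2\mu\phi/2$ iterations. □

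## 6. Conclusions

For auction methods that raise only the terminal price and do not reduce the graph, relaxing dual feasibility replaces cycles by forks as the obstacle to fast termination. Up to a factor $O(n^3)$, the shortest run changes from $\alpha+1$ to $\beta+1$ iterations, and the Synchronized Auction Algorithm achieves both bounds.

The second-minimum rule obtains the same gain up to a factor that depends only on $n$. In the worst case that factor is $2^{n\pm O(\log n)}$, even in comparison with the standard algorithm. For independent lengths of bounded density, its expected iteration bound $O(n^2m\phi\log m)$ cannot be improved by more than the logarithmic factor by any rule of this class.
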